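\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[noadjust]{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Order-Optimal Seed Size for Distribution-Agnostic Detection of I.I.D. Column Deletions in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Attacks on anonymized time-indexed databases use correctly matched rows, called seeds, to find out which columns were deleted. Bakirtas and Erkip showed that $\omega(\log n)$ seeds suffice for $n$ columns when the data distribution is unknown but fixed. We ask how many seeds this ignorance costs when the alphabet is large. Suppose that there are $k$ symbols, that an entry and its obfuscated copy are $\epsilon$-far from independent, and that $k$ and $1/\epsilon$ are at most polynomial in $n$. We show that the minimax seed size for recovering i.i.d. deletions exactly from the seeds is $\Theta\big(\epsilon^{-2}(\log n+k\sqrt{(\log n)/n})\big)$, and we attain it in polynomial time. Hence ignorance costs only a constant factor precisely when $k=O(\sqrt{n\log n})$, and testing column pairs separately can waste a factor of $\sqrt n$. Our algorithm alternates between learning the noise from a coarse alignment and using what it has learned to align more finely. When deletions come in heavy-tailed bursts, the same seed size suffices in exponential time, but on large alphabets our efficient algorithm needs polynomially more. We match the exponent of this loss by a lower bound for low-degree polynomial tests.
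\end{abstract}

\section{Introduction}
Removing names from a database and adding noise to its entries may fail to protect its users, because the rows can be matched with correlated public data~\cite{NS}. The limits of such matching have been determined for several random database models~\cite{CMK,SGE}. Time-indexed data pose a further problem for the attacker, since faulty sampling deletes some columns and replicates others. Bakirtas and Erkip~\cite{BE24} found the matching capacity under these errors. Their scheme first locates the deleted columns with the help of \emph{seeds}, which are row pairs known to match.

In~\cite{BE23}, the same authors dropped the assumption that the attacker knows the distributions. For a fixed distribution on $k$ symbols, they detect all deletions among $n$ columns from $\omega(\log n)$ seeds. They do so by trying up to $k!$ remappings of the alphabet and looking for column pairs at an atypical Hamming distance. The dependence on $k$ is not examined there, although it matters for data such as location traces, where $k$ may exceed $n$. The best bound we know from existing results comes from applying an optimal independence test to every column pair. At $\ell_1$ distance $\epsilon$ from independence and error probability $n^{-\Theta(1)}$, such a test takes $\Theta(\epsilon^{-2}(\log n+k\sqrt{\log n}))$ samples~\cite{DGKPP}.

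Separate tests ignore the fact that all columns are obfuscated by the same channel. Using this fact looks circular: the columns must be aligned before the channel can be learned, and the channel is needed to align them. We show that under i.i.d. repetitions the circle can be broken in polynomial time. For $k$ and $1/\epsilon$ polynomially bounded, our detector divides the term $k\sqrt{\log n}$ by $\sqrt n$. Up to a constant factor, no detector that locates deletions from the seeds does better in the worst case, even if it is told the fate of all but $O(n^{1/4})$ columns. As a consequence, for constant $\epsilon$, the $\omega(\log n)$ seeds of~\cite{BE23} still give the rate $I(X;Y^S|S)$ on alphabets of size $O(\sqrt{n\log n})$. The efficiency of the detector rests on the square-root fluctuations of i.i.d. deletions. For heavy-tailed bursts we quantify the additional seeds it needs, and prove that low-degree tests need as many, up to a factor $n^{\zeta}$ with $\zeta>0$ arbitrarily small.

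Several ingredients have precedents. Alternating between a lexicon and an alignment, and counting co-occurrences in coarse blocks, are heuristics from the alignment of bilingual texts~\cite{KR,FC}. Block sums are used for alignment with a known channel in trace reconstruction~\cite{HPPZ}. For perfectly aligned samples, the trade-off between training and test sizes in Lemma~\ref{lem:learn} is that of likelihood-free hypothesis testing~\cite{GP,GHP}. We take symbol splitting from~\cite{DK}, and our hard distributions follow~\cite{Pan}. The low-degree bound uses the method surveyed in~\cite{KWB} together with overlaps of random paths, as in~\cite{ACHZ}; bursts play a similar role in~\cite{WWYZ}. Finally, Wang and Hu~\cite{WH} study the matching of $n$ arbitrarily permuted Gaussian vectors with an unknown law, and find that ignorance starts to cost at dimension $\sqrt{n\log n}$. In that regime their decoders search over matchings, and they give evidence of computational hardness. Our detector avoids such a search by exploiting the order of the columns.

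Section~\ref{sec:model} defines the problem. Section~\ref{sec:main} states the results and proves achievability, Section~\ref{sec:converse} proves the lower bounds, and Section~\ref{sec:conclusion} concludes.

\noindent\emph{Notation:} We write $[n]=\{1,\dots,n\}$, $\log=\log_2$ and $x_+=\max(x,0)$. For functions $f,g$ and a distribution $p$ on a finite set, $\ip fg=\sum_c f_cg_c$ and $p(f)=\ip pf$.

\section{Problem Formulation}\label{sec:model}
The model is that of~\cite{BE23}, except that the alphabet and the distributions of the entries may depend on $n$.

\begin{defn}\textbf{(Databases)}
The $m_n\times n$ matrix $\mathbf D^{(1)}$ has i.i.d. entries with law $p_X$ on an alphabet of size $k\ge2$. The \emph{repetition pattern} $S^n$ is independent of it and has i.i.d. entries with law $p_S$ on a fixed set $\{0,\dots,s_{\max}\}$. The deletion probability is $\delta=p_S(0)$. To form $\mathbf D^{(2)}$, column $i$ is replaced by $S_i$ copies of itself, every entry is passed independently through a channel $p_{Y|X}$ on the same alphabet, and the rows are permuted uniformly at random. The \emph{retained} columns, those with $S_i\ge1$, are $r_1<\dots<r_K$. We set $r_0=0$.
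\end{defn}

\begin{defn}\textbf{(Seeds and Detectors)}
The \emph{seed matrices} $\mathbf G^{(1)},\mathbf G^{(2)}$ consist of $\Lambda$ further row pairs, generated with the same pattern and not permuted. A \emph{detector} is a possibly randomized estimate of $S^n$ from $\mathbf G^{(1)}$, $\mathbf G^{(2)}$ and $\mathbf D^{(2)}$. It \emph{succeeds} if it outputs $S^n$ exactly.
\end{defn}

\begin{defn}\textbf{(Growth Rate)}
The \emph{growth rate} is $R=\lim\frac1n\log m_n$. It is \emph{achievable} if some scheme that sees both databases and the seeds mismatches a vanishing expected fraction of the rows.
\end{defn}

\begin{defn}\textbf{(Dependence)}
Write $p=p_{X,Y}$, $q=p_Xp_Y$ and $d=p-q$. For $0<\epsilon\le\frac12$, the class $\mathcal P(k,\epsilon)$ consists of all $p$ with $\|d\|_1\ge\epsilon$.
\end{defn}

The lower bounds use the following distributions. Let $\kappa=\lfloor k/2\rfloor$, identify $2\kappa$ of the symbols with the elements $x=(x_1,x_2)$ of $[\kappa]\times\{\pm1\}$, and let $\mathsf u$ be uniform on pairs of such symbols. For $\theta\in[-1,1]^{\kappa\times\kappa}$ put
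\begin{equation}\label{eq:hard}
\psi_\theta(x,y)=\theta_{x_1y_1}x_2y_2,\qquad p_\theta=(1+\epsilon\psi_\theta)\,\mathsf u .
\end{equation}
The marginals of $p_\theta$ are uniform, and $p_\theta\in\mathcal P(k,\epsilon)$ when $\theta$ is a sign matrix.

\begin{defn}\textbf{(Bursty Pattern)}
Fix $\alpha\in(1,2)$. Let $g_1,g_2,\dots$ be i.i.d. with $\Pr(g_1=t)\propto t^{-1-\alpha}$ for integers $t\ge1$, and let $K=\lfloor n/(2\E g_1)\rfloor$. The \emph{$\alpha$-bursty pattern} retains one copy of each of the columns $r_j=g_1+\dots+g_j$, $j\le K$, conditioned on the event $r_K\le n$. This event has probability $1-o(1)$.
\end{defn}

\begin{rem}\textbf{(Assumptions)}
\begin{enumerate}[label=\textbf{(\alph*)}]
\item Throughout, $R>0$, and $k$ and $1/\epsilon$ are at most polynomial in $n$.
\item As in~\cite{BE23}, a detector does not read $\mathbf D^{(1)}$. Our lower bounds say nothing about attacks that extract the pattern by comparing the unmatched rows of the two databases.
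\item A detector is designed for a class of distributions. It may depend on $k$, $\epsilon$ and the constants fixed in each statement, but not on $p$ or $p_S$.
\end{enumerate}
\end{rem}

\section{Detection Algorithm and Achievability}\label{sec:main}
Define
\begin{equation}
\Lambda^*=\frac1{\epsilon^2}\left(\log n+k\sqrt{\frac{\log n}{n}}\right).
\end{equation}

\begin{thm}\textbf{(Main Result)}\label{thm:main}
Fix $\delta_0<1$ and $\gamma\in(0,\frac12]$. There are a constant $C$ and a detector running in time polynomial in $n$ with the following property. If $\Lambda\ge C\Lambda^*$ and $n$ is large, it succeeds with probability at least $1-\gamma$ for every $p\in\mathcal P(k,\epsilon)$ and every $p_S$ with $\delta\le\delta_0$.
\end{thm}

\begin{thm}\textbf{(Converse)}\label{thm:converse}
Fix $\delta,\gamma\in(0,1)$ and let $p_S(1)=1-\delta$. There is $c_0>0$ such that, if $\Lambda\le c_0\Lambda^*$ and $n$ is large, every detector succeeds with probability at most $\gamma$ for some $p\in\mathcal P(k,\epsilon)$. If $\Lambda\le c_0\epsilon^{-2}\log n$, this holds even for detectors that are given $p$.
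\end{thm}

When $p$ is known, $O(\epsilon^{-2}\log n)$ seeds suffice: count, for each column pair, the rows that fall in $\{d>0\}$, and apply Hoeffding's inequality. So the minimax seed sizes with and without knowledge of $p$ have the same order if and only if $k=O(\sqrt{n\log n})$.

\begin{cor}\textbf{(De-Anonymization)}\label{cor:match}
Fix $p_S$ with $\delta\le\delta_0<1$, and let $p\in\mathcal P(k,\epsilon)$. Let $Y^S$ denote $S\sim p_S$ conditionally independent noisy copies of $X$. If $\Lambda=\omega(\Lambda^*+k^2/n)$, then every $R<\liminf_n I(X;Y^S|S)$ is achievable in time $m_n^2n^{O(1)}$ without knowledge of $p$ or $p_S$. For constant $\epsilon$ and $k=O(\sqrt{n\log n})$, the condition on the seeds is $\Lambda=\omega(\log n)$.
\end{cor}

A function of the seeds has \emph{degree} at most $D$ if it is a sum of functions of at most $D$ entries each.

\begin{thm}\textbf{(Bursty Deletions)}\label{thm:burst}
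Fix $\alpha\in(1,2)$, $\gamma\in(0,\frac12]$ and $\zeta>0$, and let the pattern be $\alpha$-bursty. There is a constant $C$ such that the following hold for large $n$.
\begin{enumerate}[label=(\alph*)]
\item If $\Lambda\ge C\Lambda^*$, an exponential-time detector succeeds with probability at least $1-\gamma$ for every $p\in\mathcal P(k,\epsilon)$.
\item If $\Lambda\ge C\epsilon^{-2}(\log n+kn^{1/\alpha-1+\zeta})$, a polynomial-time detector does the same.
\item Let $\mathbb P$ be the law of the seeds under $p_\theta$ with a uniformly random sign matrix $\theta$. Under $\mathbb Q$, let all seed entries be independent and uniform on the $2\kappa$ symbols. If $\Lambda\sqrt D=o(\epsilon^{-2}kn^{1/\alpha-1})$, then uniformly over all $F$ of degree at most $D$,
\[|\E_{\mathbb P}F-\E_{\mathbb Q}F|\le o(1)\sqrt{\Var_{\mathbb Q}F}.\]
\end{enumerate}
\end{thm}

For example, take $k=n$, $\epsilon=\frac12$ and $\alpha=\frac43$. Then $O(\sqrt{n\log n})$ seeds suffice in exponential time and $O(n^{3/4+\zeta})$ in polynomial time, while tests of degree $n^{o(1)}$ fail with $n^{3/4-\zeta}$. For $\Lambda\ge\Lambda^*$, a successful detector distinguishes $\mathbb P$ from $\mathbb Q$ with $2\Lambda$ seeds. Indeed, one can align with half of them and test the aligned pairs of the other half for uniformity, which takes $O(k/\epsilon^2)$ samples~\cite{DK}. Part (c) is therefore evidence, though not proof, that no efficient detector improves the exponent in (b).

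The proof of Theorem~\ref{thm:main} rests on the following calculation, which Sections~\ref{sec:learn}--\ref{sec:detect} make precise. Suppose that $L$ columns are aligned to within $2w$ positions. From them we learn enough about $p$ to place a new block of $\ell$ columns to within $w$ positions, provided that
\[\Lambda^2\epsilon^4L\ell\gtrsim k^2w^2 .\]
Under i.i.d. deletions the offset varies by about $w$ over $w^2$ columns, so we may take $\ell\approx w^2$, and $w$ cancels. The same seed size therefore halves the uncertainty at every scale. Giving each of the $O(\log n)$ halvings its own $L\approx n/\log n$ columns yields $\Lambda^*$.

\subsection{Noisy Replica Detection and Symbol Splitting}
In this subsection and the next we condition on the pattern and assume $K=\Omega(n)$ and $\Lambda\ge12\Lambda^*$. By discarding seeds we may assume that $\Lambda$ is polynomial in $n$.

Replicas are found by comparing adjacent columns of $\mathbf D^{(2)}$, as in~\cite{BE23}. Adjacent entries of a row agree with probability $a_0=\sum_yp_Y(y)^2$ if they come from different columns of $\mathbf D^{(1)}$. If they are replicas, this probability is larger by
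\[\sum_{x:\,p_X(x)>0}\ \sum_y\frac{d(x,y)^2}{p_X(x)}\ge\frac{\epsilon^2}{k},\]
by the Cauchy--Schwarz inequality. Entries in different rows also agree with probability $a_0$. By Hoeffding's inequality, $O(k^2\epsilon^{-4}\log n)$ rows suffice to estimate $a_0$ and all the adjacent agreement probabilities to within $\epsilon^2/(5k)$, with probability $1-o(1)$. These rows exist because $R>0$. Thresholding the differences at $\epsilon^2/(2k)$ identifies all replica runs. We record their lengths and keep the first column of each run in $\mathbf G^{(2)}$. It remains to find $r_1,\dots,r_K$.

Divide the seeds into six \emph{batches}, numbered $0$ to $5$, of $2\lambda$ rows each, where $\lambda=\lfloor\Lambda/12\rfloor$. Let $\hat p_X,\hat p_Y$ be the empirical marginals of batch 0. In the other batches, replace each occurrence of $x$ in $\mathbf G^{(1)}$ by one of $1+\lfloor k\hat p_X(x)\rfloor$ new symbols, chosen uniformly and independently. Treat $\mathbf G^{(2)}$ in the same way using $\hat p_Y$. This preserves the model and $\|d\|_1$, and leaves at most $2k$ symbols on each side.

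Batch 0 holds $\Omega(k\sqrt n)$ samples of each marginal. By the Chernoff bound, with probability $1-2ke^{-\Omega(\sqrt n)}$, every symbol of probability above $2/k$ has empirical frequency at least half of its probability. In that case every new symbol has probability at most $2/k$. We condition on such a batch 0 and let $p,q,d$ refer to the new symbols. There are then at most $4k^2$ \emph{cells} $c=(x,y)$, and
\begin{equation}\label{eq:flat}
q_c\le 4/k^2,\qquad |d_c|\le 2/k,\qquad \epsilon\le\|d\|_1\le2 .
\end{equation}

\subsection{Testing and Learning with an Inexact Alignment}\label{sec:learn}
\emph{Site} $i$ consists of column $i$ of $\mathbf G^{(1)}$ and, if $i=r_j$, column $j$ of $\mathbf G^{(2)}$. Distinct sites are independent. A pair $(i,j)\in[n]\times[K]$ is \emph{true} if $i=r_j$ and \emph{false} otherwise. For a set $E$ of pairs, $\tau(E)$ is the number of true pairs in $E$.

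Group the rows of a batch into $\lambda$ \emph{twins}, each consisting of two seeds $(X,Y)$ and $(X',Y')$. With $e_x$ the unit vector of symbol $x$, define the matrix
\begin{equation}
T_E=\frac12\sum_{\text{twins}}\ \sum_{(i,j)\in E}(e_{X_i}-e_{X'_i})(e_{Y_j}-e_{Y'_j})^{\top}.
\end{equation}
A \emph{score} is a real function on the cells. In the next three lemmas, the set $E$ and any given score $f$ are deterministic.

\begin{lem}\textbf{(Moments)}\label{lem:moments}
For every score $f$,
\[\E\ip f{T_E}=\lambda\tau(E)\ip fd,\qquad \Var\ip f{T_E}\le2\lambda\big(|E|\,q(f^2)+\tau(E)\,p(f^2)\big).\]
\end{lem}
\begin{proof}
Twins are independent, so consider one. The pair $(i,j)$ contributes
\[Z_{ij}=\tfrac12\big[f(X_i,Y_j)+f(X_i',Y_j')-f(X_i,Y_j')-f(X_i',Y_j)\big].\]
For a true pair, $\E Z_{ij}=\ip fd$ and $\E Z_{ij}^2\le2p(f^2)+2q(f^2)$. Distinct true pairs contribute independently.

Now let $(i,j)$ be false. The value $Z_{ij}$ is unchanged if we subtract from $f$ its projection in $L^2(q)$ onto sums of functions of one variable. The four terms are then orthogonal, so $\E Z_{ij}^2\le q(f^2)$. Exchanging the two rows at site $i$ preserves the joint law and negates $Z_{ij}$, and so does exchanging them at site $r_j$. Hence $Z_{ij}$ has mean zero and is uncorrelated with $Z_{i'j'}$ unless $\{i',r_{j'}\}=\{i,r_j\}$. At most one other pair has this property, and it is false. Thus each false pair adds at most $2q(f^2)$ to the variance.
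\end{proof}

Let $V(f)=4k^{-2}\sum_cf_c^2$. The detector can compute this quantity, and $V(f)\ge q(f^2)$ by~\eqref{eq:flat}. We call $f$ \emph{$(M,W)$-good} if
\begin{equation}
\ip fd>0\quad\text{and}\quad M\ip fd^2\ge WV(f)+p(f^2).
\end{equation}
Fix $\eta\in(0,\frac14]$, to be chosen later. When $T_E$ is computed from $\lambda'$ twins, we say that $E$ \emph{passes} the test with score $f$ if
\[\ip f{T_E}>\sqrt{2\lambda'|E|V(f)/\eta}.\]

\begin{lem}\textbf{(Testing)}\label{lem:test}
If $\tau(E)=0$, then $E$ passes with probability at most $\eta$, whatever the score. If $f$ is $(M,W)$-good, $|E|\le W\tau(E)$ and $\lambda'\tau(E)\ge8M/\eta$, then $E$ passes with probability at least $1-\eta$.
\end{lem}
\begin{proof}
Both claims follow from Lemma~\ref{lem:moments} and Chebyshev's inequality. For the second, let $\mu=\lambda'\tau(E)\ip fd$ be the mean. Then $2\lambda'(|E|V(f)+\tau(E)p(f^2))\le2\lambda'\tau(E)M\ip fd^2\le\eta\mu^2/4$. So the threshold is at most $\mu/2$ and the variance is at most $\eta\mu^2/4$.
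\end{proof}

The mean of $T_E$ is proportional to $d$, which suggests using $T_E$ as a score. A few cells with large $d_c$ could dominate the variance of the test, so we clip. The \emph{$(N,W)$-score of $E$} is $T_E$ with each entry clipped to $[-s,s]$, where
\[s=C_1W/\epsilon+N\epsilon/k^2 .\]

\begin{lem}\textbf{(Learning)}\label{lem:learn}
There are $C_1,C_2\ge1$, depending only on $\gamma$, such that the following holds. Suppose that $W\ge1$, $N\le\lambda\tau(E)\le2N$, $\lambda|E|\le NW$, and
\begin{equation}\label{eq:cond}
M\epsilon^2\ge C_2W,\qquad N\epsilon^2\ge C_2(k+W),\qquad MN\epsilon^4\ge C_2k^2W^2 .
\end{equation}
Then the $(N,W)$-score $f$ of $E$ is $(M,W)$-good with probability at least $1-\gamma/4$.
\end{lem}
\begin{proof}
Let $N'=\lambda\tau(E)$, $\mu_c=N'd_c$, $\bar\mu_c=\min(|\mu_c|,s)$ and $\xi=T_E-\mu$. Lemma~\ref{lem:moments}, applied to the indicator of a cell, and~\eqref{eq:flat} give
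\begin{equation}\label{eq:cell}
\E\xi_c=0,\qquad\E\xi_c^2\le\sigma^2+2|\mu_c|,\qquad\text{where }\sigma^2=16NW/k^2 .
\end{equation}
Put $A=\sum_c|d_c|\bar\mu_c$. The cells with $|d_c|<\epsilon/(8k^2)$ carry at most half of $\|d\|_1$, and all other cells have $\bar\mu_c\ge N\epsilon/(8k^2)$. Therefore
\begin{equation}\label{eq:A}
A\ge\frac{N\epsilon\|d\|_1}{16k^2}\ge\frac{N\epsilon^2}{16k^2}.
\end{equation}

\emph{Lower bound on $\ip fd$.} We use $(x-y)_+\le x^2/(4y)$ for $y>0$. If $|\mu_c|\le s/2$, clipping changes the entry by at most $(|\xi_c|-s/2)_+\le\xi_c^2/(2s)$. If $|\mu_c|>s/2$, then
\[\operatorname{sgn}(d_c)f_c\ge\min(s,|\mu_c|-|\xi_c|)\ge\frac{\bar\mu_c}2-\Big(|\xi_c|-\frac{|\mu_c|}2\Big)_+\ge\frac{\bar\mu_c}2-\frac{\xi_c^2}{2|\mu_c|}.\]
Let $d^\circ$ equal $d$ on cells of the first kind and zero elsewhere. Summing over the cells,
\[\ip fd\ge\frac A2+\ip{d^\circ}\xi-\Xi,\qquad\Xi=\sum_c\frac{|d_c|\,\xi_c^2}{\max(s,2|\mu_c|)} .\]
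By~\eqref{eq:cell} and~\eqref{eq:A},
\[\E\Xi\le\frac{\|d\|_1\sigma^2+2A}{s}\le\frac{258A}{C_1}.\]
Since $\sum_c(d^\circ_c)^2\le A/N'$, Lemma~\ref{lem:moments} and~\eqref{eq:flat} yield
\[\Var\ip{d^\circ}\xi\le4NW\,q\big((d^\circ)^2\big)+2N'\sum_c|d_c^\circ|^3\le\frac{(16W+4k)A}{k^2}\le\frac{256A^2}{C_2},\]
where the last step uses~\eqref{eq:A} and the second condition in~\eqref{eq:cond}. For large $C_1$ and $C_2$, the inequalities of Markov and Chebyshev give $\ip fd\ge A/4$ with probability at least $1-\gamma/8$.

\emph{Upper bound on the second moments.} From~\eqref{eq:cell} and $|f_c|\le s$ we get $\E f_c^2\le\sigma^2+2\bar\mu_c+\bar\mu_c^2$. Also $\sum_c\bar\mu_c\le4N$ and $\sum_c\bar\mu_c^2\le2NA$. With absolute implied constants, it follows that
\[\E V(f)=O\Big(\frac{NW+NA}{k^2}\Big),\qquad \E p(f^2)\le\E V(f)+\sum_c|d_c|\E f_c^2\le\E V(f)+2\sigma^2+3sA .\]
Using~\eqref{eq:A} and then~\eqref{eq:cond},
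\[\frac{\E[WV(f)+p(f^2)]}{MA^2}=O\Big(\frac{k^2W^2}{MN\epsilon^4}+\frac W{M\epsilon^2}+\frac{C_1k^2W}{MN\epsilon^3}+\frac1{M\epsilon}\Big)=O\Big(\frac{C_1}{C_2}\Big).\]
For large $C_2/C_1$, Markov's inequality gives $WV(f)+p(f^2)\le MA^2/16$ with probability at least $1-\gamma/8$. The two events together make $f$ good.
\end{proof}

\subsection{Tracking the Pattern}\label{sec:track}
We treat i.i.d. and bursty deletions together. Fix $\alpha\in(1,2]$ and an integer $\Gamma\ge1$, and let $J$ be the largest power of two not exceeding $n/(2\Gamma)$. We call a random pattern \emph{$(\alpha,\Gamma)$-renewal} if it can be coupled with i.i.d. positive integers $g_1,g_2,\dots$ satisfying $\E g_1^\alpha\le\Gamma$ so that, with probability $1-o(1)$, $K\ge J$ and $r_j=g_1+\dots+g_j$ for all $j\le J$.

Let $v\in[1,\Gamma]$ be a multiple of $1/n$ within $1/n$ of $\E g_1$. The algorithm will try every multiple of $1/n$ in $[1,\Gamma]$. The \emph{drift} of a block $\{j+1,\dots,j+\ell\}\subseteq[J]$ is
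\[\Delta=\max_{u\le\ell}|r_{j+u}-r_j-vu| .\]
The von Bahr--Esseen inequality~\cite{BE65} states that $\E|\sum Z_i|^\alpha\le2\sum\E|Z_i|^\alpha$ for independent centered $Z_i$ and $1\le\alpha\le2$. Together with Doob's maximal inequality, it shows that i.i.d. gaps give $\E\Delta^\alpha\le C_3^\alpha\ell$ for some $C_3=C_3(\alpha,\Gamma)\ge1$. Define the width
\[w(\ell)=\lceil16C_3\ell^{1/\alpha}\rceil .\]

Let $t^*=8\lceil\log n\rceil$, and let $L=\Theta(n/\log n)$ be the largest power of two not exceeding $J/(3t^*)$. For $t\in[t^*]$, define a \emph{segment} of columns of $\mathbf G^{(2)}$ and a \emph{window} of sites by
\[\mathcal J_t=\{j:(3t-2)L<j\le(3t-1)L\},\qquad\mathcal I_t=\{i:(3t-3)vL<i\le3tvL\}.\]
These windows are disjoint subsets of $[n]$. We also use the long segment $\mathcal J_0=[J]$ with window $\mathcal I_0=[n]$.

A \emph{scale} is a power of two between $\ell_{\min}$ and $\ell_{\max}$. Here $\ell_{\min}$ is a constant power of two such that $w(\ell)\le\ell/2$ for all $\ell\ge\ell_{\min}$, and $\ell_{\max}$ is the largest power of two not exceeding $L/\log n$. At scale $\ell$, a segment splits into $B\ge\log n$ consecutive blocks $\{j_b+1,\dots,j_b+\ell\}$, with drifts $\Delta_b$. The segment is \emph{regular} if $\sum_b\Delta_b\le Bw(\ell)/8$ at every scale.

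\begin{lem}\textbf{(Regularity)}\label{lem:regular}
With probability $1-o(1)$, an $(\alpha,\Gamma)$-renewal pattern has the following properties: $K\ge J$; the segment $\mathcal J_0$ and at least half of $\mathcal J_1,\dots,\mathcal J_{t^*}$ are regular; and $|r_j-vj|\le L$ for all $j\le J$. The last property implies $r_j\in\mathcal I_t$ for all $j\in\mathcal J_t$.
\end{lem}
\begin{proof}
We may work with i.i.d. gaps. At a given scale, the $\Delta_b$ are independent and $\E\Delta_b^\alpha\le(w(\ell)/16)^\alpha$. The inequalities of von Bahr--Esseen and Markov give $\Pr(\sum_b\Delta_b>Bw(\ell)/8)\le8B^{1-\alpha}$. The sum of this bound over powers of two $B\ge\log n$ is $o(1)$. So each segment is irregular with probability $o(1)$, and Markov's inequality bounds the fraction of irregular ones. The last property fails with probability at most $C_3^\alpha J/L^\alpha=o(1)$.
\end{proof}

From now on, fix a pattern with these properties. Consider a segment $\mathcal J_t$ and a scale $\ell$, and write $w=w(\ell)$. For an integer $h$, the \emph{tile} $(b,h)$ is the set of pairs $(i,j)$ with $i\in\mathcal I_t$, $j$ in block $b$ and $|i-vj-hw|\le2w$. It has at most $5\ell w$ elements. A \emph{route} is a choice of tiles $(b,h_b)$, $b\in[B]$, such that
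\begin{equation}\label{eq:route}
|h_1|\le n,\qquad\sum_{b<B}|h_{b+1}-h_b|\le2B,\qquad v\ell+(h_{b+1}-h_b)w\ge\ell/2\quad(b<B).
\end{equation}
There are at most $(2n+1)2^{B-1}\binom{3B-1}{B-1}\le32^B$ routes. The \emph{tube} of a route is the union of its tiles after $2w$ is replaced by $4w$ in their definition. It has at most $9w|\mathcal J_t|$ elements.

To \emph{track} the segment with a score, we test the tiles on one batch and return the tube of a route with the most passing tiles. This takes polynomial time, by dynamic programming over $b$, $h_b$ and the partial sum in~\eqref{eq:route}. Set
\[\chi=6\Gamma+15,\qquad\eta=\min(2^{-56\chi},\gamma/32),\qquad M_\ell=\eta\lambda\ell/8,\qquad W_\ell=36w(\ell).\]

\begin{lem}\textbf{(Tracking)}\label{lem:track}
Let $\mathcal J_t$ be regular and let $\ell$ be a scale. Some route has a tube with at least $|\mathcal J_t|/2$ true pairs. Tracking with a fixed $(M_\ell,W_\ell)$-good score returns such a tube with probability at least $1-\gamma/4-1/n$.
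\end{lem}
\begin{proof}
Let $h_b^*=\lfloor(r_{j_b}-vj_b)/w\rfloor$. This is a route, because $|h_1^*|\le L$, $|h^*_{b+1}-h^*_b|\le1+\Delta_b/w$, and
\[v\ell+(h_{b+1}^*-h_b^*)w\ge r_{j_{b+1}}-r_{j_b}-w\ge\ell/2 .\]
Call block $b$ \emph{calm} if $\Delta_b\le w$. At least $7B/8$ blocks are calm. For a calm block, the tile $(b,h_b^*)$ contains all $\ell$ true pairs of the block, which proves the first claim. By Lemma~\ref{lem:test}, each such tile fails with probability at most $\eta$. By Markov's inequality, at least $3B/4$ tiles of this route pass, with probability at least $1-8\eta$.

Call a tile a \emph{miss} if it contains no true pair. We show that, with probability at least $1-1/n$, no route has $B/8$ or more passing misses. Fix a route and let $z_b=vj_b+h_bw$. The test of its $b$th tile reads only the sites in $I_b=[z_b-\ell,z_b+(v+1)\ell]$ and the sites $r_j$ with $j$ in block $b$. Since $z_{b+1}-z_b\ge\ell/2$, the interval $I_b$ meets at most $2\Gamma+4$ later intervals. Since $r_j$ is increasing, $I_b$ contains sites $r_j$ from at most $\Gamma+3$ blocks. Hence, among any $u$ tiles of the route, at most $(3\Gamma+7)u$ pairs of tiles read a common site. By Tur\'an's theorem, at least $u/\chi$ of the tiles read pairwise disjoint sets of sites, and their tests are independent. A union bound over routes and over sets of at least $B/8$ misses gives the failure probability
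\[32^B\,2^B\,\eta^{B/(8\chi)}\le2^{-B}\le1/n .\]

When both events hold, the selected route has at least $5B/8$ tiles that contain a true pair, and at least $B/2$ of these lie in calm blocks. In a calm block the offsets $r_j-vj$ differ by at most $2w$. So the tube contains all true pairs of these blocks.
\end{proof}

\subsection{Deletion Detection}\label{sec:detect}
The detector does not know which of its scores are good, so it keeps all of them. The list stays polynomial because there are only $O(\log n)$ rounds. Bad scores do no harm at the end, because the first part of Lemma~\ref{lem:test} holds for every score.

\medskip\noindent\textbf{Algorithm 1 (Seeded Deletion Detection).} Perform steps 1 and 2 for each multiple $v$ of $1/n$ in $[1,\Gamma]$, and then perform step 3.
\begin{enumerate}[label=\textbf{\arabic*)}]
\item Start with an empty list of pairs (score, scale). For $t=1,\dots,t^*$:
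\begin{enumerate}[label=(\roman*)]
\item Collect the tubes of all routes on $\mathcal J_t$ at scale $\ell_{\max}$. For each listed $(f,\ell)$ with $\ell>\ell_{\min}$, also collect the tube obtained by tracking $\mathcal J_t$ with $f$ at scale $\ell$ on batch 1.
\item For each collected tube, of scale $2\ell$ say, compute its $(\lambda L/2,W_\ell)$-score $f$ on batch 2, and add $(f,\ell)$ to the list.
\end{enumerate}
\item For each listed $(f,\ell_{\min})$, track $\mathcal J_0$ with $f$ at scale $\ell_{\min}$ on batch 3. Compute the $(\lambda J/2,W_{\ell_{\min}})$-score of the resulting tube on batch 4, and call it a \emph{final score}.
\item Split batch 5 into $H=\lceil200\log n\rceil$ groups of $\lambda'=\lfloor\lambda/H\rfloor$ twins. Declare $(i,j)$ true if, for some final score, the set $\{(i,j)\}$ passes in more than half of the groups.
\end{enumerate}

\begin{lem}\textbf{(Deletion Detection)}\label{lem:detect}
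Algorithm 1 runs in polynomial time. There is $C=C(\alpha,\Gamma,\gamma)$ such that, for an $(\alpha,\Gamma)$-renewal pattern, $p\in\mathcal P(k,\epsilon)$ and large $n$, it outputs exactly the true pairs with probability at least $1-\gamma$ whenever
\begin{equation}\label{eq:seeds}
\Lambda\ge\frac C{\epsilon^2}\left(\log n+k\Big(\frac{\log n}n\Big)^{1-1/\alpha}\right).
\end{equation}
\end{lem}
\begin{proof}
At scale $\ell_{\max}$ the segments of step 1 have $B<2\log n$, so each has at most $n^{10}$ routes. The list therefore never exceeds $2^{t^*}n^{10}=O(n^{18})$ entries, and there are $O(n^{19})$ final scores in all. This bounds the running time.

\emph{Parameters.} By~\eqref{eq:seeds}, $\lambda\epsilon^2\ge C'(\log n+kL^{1/\alpha-1})$, where $C'$ is proportional to $C$. Take $N=\lambda L/2$ and recall that $W_\ell=\Theta(\ell^{1/\alpha})$. With implied constants independent of $C$ and $\ell$,
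\begin{equation}\label{eq:critical}
\frac{M_\ell\epsilon^2}{W_\ell}=\Omega(C'),\qquad\frac{N\epsilon^2}{k+W_\ell}=\Omega(C'),\qquad\frac{M_\ell N\epsilon^4}{k^2W_\ell^2}=\Omega\big(C'^2(L/\ell)^{2/\alpha-1}\big).
\end{equation}
Since $\alpha\le2$, condition~\eqref{eq:cond} holds for $(M_\ell,N,W_\ell)$ at every scale once $C$ is large. Moreover $w(2\ell)\le2w(\ell)$, so a tube $E$ of scale $2\ell$ in step 1 satisfies $\lambda|E|\le NW_\ell$ and $\lambda\tau(E)\le2N$.

\emph{Step 1.} Consider the correct value of $v$. Let $\ell_t$ be the least $\ell$ such that, after round $t$, the list contains a pair $(f,\ell)$ in which $f$ is $(M_\ell,W_\ell)$-good. If there is none, let $\ell_t=\ell_{\max}$. Round $t$ reads only sites in $\mathcal I_t$, so its data are independent of earlier rounds. Within the round, batches 1 and 2 are independent.

Suppose that $\mathcal J_t$ is regular and $\ell_{t-1}>\ell_{\min}$, and condition on the earlier rounds. By Lemma~\ref{lem:track}, with probability at least $1-\gamma/4-1/n$, a tube of scale $\ell_{t-1}$ with at least $L/2$ true pairs is collected. It comes from the enumeration if $\ell_{t-1}=\ell_{\max}$, and from tracking otherwise. Lemma~\ref{lem:learn} applies to this tube. Hence $\ell_t\le\ell_{t-1}/2$ with conditional probability at least $1-\gamma/2-1/n\ge\frac12$. There are at least $4\log n$ regular segments, and fewer than $\log n$ halvings are needed. Comparison with a binomial variable shows that $\ell_{t^*}=\ell_{\min}$ with probability $1-o(1)$.

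\emph{Step 2.} Let $M_*=\eta\lambda'/8=\Theta(\lambda/\log n)$. Here $N=\lambda J/2=\Theta(\lambda n)$ and $W=W_{\ell_{\min}}$ is constant. So~\eqref{eq:cond} holds with $M=M_*$ as soon as $\lambda$ is a large multiple of $\Lambda^*$, which~\eqref{eq:seeds} ensures. By Lemmas~\ref{lem:track} and~\ref{lem:learn}, some final score is $(M_*,W_{\ell_{\min}})$-good with probability at least $1-\gamma/2-o(1)$.

\emph{Step 3.} Condition on the final scores. By Lemma~\ref{lem:test}, in each group a false pair passes with probability at most $\frac14$ under any score. A true pair passes with probability at least $\frac34$ under the good score. By Hoeffding's inequality, each of the corresponding $O(n^{21})$ majority votes is wrong with probability at most $e^{-H/8}\le n^{-25}$. Including the preprocessing and Lemma~\ref{lem:regular}, the total error probability is at most $\gamma/2+o(1)$.
\end{proof}

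\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:burst}(b)]
Under i.i.d. repetitions the gaps between retained columns are geometric, with second moment at most $2/(1-\delta_0)^2$. So the pattern is $(2,\lceil2/(1-\delta_0)^2\rceil)$-renewal, and Lemma~\ref{lem:detect} gives Theorem~\ref{thm:main}. An $\alpha$-bursty pattern is $(\alpha',\Gamma)$-renewal for every $\alpha'\in(1,\alpha)$ and a suitable $\Gamma$. Choosing $1/\alpha'<1/\alpha+\zeta$ gives Theorem~\ref{thm:burst}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:burst}(a)]
The argument works for any pattern with $K=\Omega(n)$. Choose a constant $\eta\le\gamma/32$ with $4^n\eta^{K/12}\le2^{-n}$. For each increasing sequence $r'$ of length $K$ in $[n]$, let $E(r')=\{(r'_j,j):j\le K\}$ and compute its $(\lambda K,1)$-score on batch 2. With this score, test each pair of $E(r')$ separately on batch 3. Select the $r'$ with the most passing pairs.

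For large $C$, Lemma~\ref{lem:learn} shows that the score of the true sequence is $(\eta\lambda/8,1)$-good with probability at least $1-\gamma/4$. In that case, at least $3K/4$ of its pairs pass with probability at least $1-4\eta$. For any $r'$, each site is read by at most two pairs of $E(r')$. So any $K/4$ false pairs of $E(r')$ include at least $K/12$ whose tests are independent given batch 2. The probability that some $r'$ has $K/4$ or more passing false pairs is therefore at most $2^n2^K\eta^{K/12}\le2^{-n}$.

Outside these failure events, the selected set has at least $K/2$ true pairs. Its $(\lambda K/2,2)$-score on batch 4 is $(M_*,2)$-good with probability at least $1-\gamma/4$. Step 3 of Algorithm 1 then recovers the pattern. The total error probability is at most $5\gamma/8+o(1)$.
\end{proof}

\subsection{De-Anonymization Scheme}
\begin{proof}[Proof of Corollary~\ref{cor:match}]
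Apply Theorem~\ref{thm:main} to half of the seeds, letting $\gamma\to0$ slowly. This finds $S^n$ with probability $1-o(1)$, so we analyze the rest of the scheme with the true pattern. The other half supplies $N=\Theta(\Lambda n)=\omega(k^2)$ independent samples of $p$ on the original alphabet. From their counts form $\hat p(y|x)=(N_{xy}+1)/(N_x+k)$. Match each row of $\mathbf D^{(2)}$ to a row of $\mathbf D^{(1)}$ that maximizes its likelihood under $\hat p$.

Let $\mathcal E=\sum_xp_X(x)\,\mathrm{KL}(p_{Y|X}(\cdot|x)\,\|\,\hat p(\cdot|x))$, in bits. A binomial variable $Z$ with parameters $(m,a)$ satisfies $\E[a/(Z+1)]\le1/(m+1)$. Using this twice, along with Jensen's inequality,
\[\E\,\mathcal E\le\sum_xp_X(x)\,\E\log\frac{N_x+k}{N_x+1}\le\frac{k^2\log e}{N+1}=o(1).\]
For a row $x^n$ and a row of $\mathbf D^{(2)}$ with runs $y_i^{S_i}$, the decoder equivalently maximizes
\[\imath=\sum_{i=1}^n\log\frac{\hat p(y_i^{S_i}|x_i)}{\sum_xp_X(x)\hat p(y_i^{S_i}|x)},\]
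where $\hat p$ is extended to runs as a product. Fix $R'$ with $R<R'<\liminf I(X;Y^S|S)$. For a wrong row, $\E2^{\imath}=1$. So some wrong row has $\imath\ge nR'$ with probability at most $m_n2^{-nR'}=o(1)$.

For the right row, given $S^n$ and $\hat p$, the summands are independent and $O(\log n)$ in absolute value. By the nonnegativity of relative entropy, a summand with $S_i=s$ has mean at least $I(X;Y^s)-s\mathcal E$. Chebyshev's inequality, applied to the summands and to $S^n$, gives $\imath>nR'$ with probability $1-o(1)$.
\end{proof}

\section{Converse Results}\label{sec:converse}
In this section $p=p_\theta$ from~\eqref{eq:hard}, with $\theta$ a uniformly random sign matrix. Information is measured in nats.

\subsection{Necessary Seed Size}
\begin{proof}[Proof of Theorem~\ref{thm:converse}]
It suffices to bound the success probability averaged over $\theta$. Given $K$, the matrix $\mathbf D^{(2)}$ is uniform and independent of $\theta$, the pattern and the seeds, so it can be ignored. If $\Lambda\le c_0\Lambda^*$, then at least one of the following holds:
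\[\text{(A)}\quad\Lambda\epsilon^2\le2c_0\log n,\qquad\qquad\text{(B)}\quad n\Lambda^2\epsilon^4\le4c_0^2k^2\log n .\]

Group the columns into couples $\{2i-1,2i\}$. With probability $1-o(1)$, at least $z=\lceil n^{1/4}\rceil$ couples have exactly one retained column. Reveal the positions of the first $z$ such couples and the whole pattern outside them. The detector must still guess $z$ independent fair bits, which say which column of each couple was retained. The revealed retained columns provide a \emph{training set} $\mathcal T$ of at most $n\Lambda$ samples from $p_\theta$. The entries of the $z$ couples and of their noisy copies are determined by the bits, by further samples $Z_1,\dots,Z_{z\Lambda}$ from $p_\theta$, and by independent uniform symbols.

In case (A), reveal $\theta$ as well and set $\bar\theta=\theta$. In case (B), set $\bar\theta=\E[\theta|\mathcal T]$. We first show that in case (B) the $Z_i$ may be treated as i.i.d. with law $p_{\bar\theta}$ given $\mathcal T$.

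Given any collection of samples, the entries of $\theta$ remain independent. The conditional joint law of two new samples differs from the product of its marginals, at cells $c,c'$, by $\epsilon^2\mathsf u_c\mathsf u_{c'}\operatorname{Cov}(\psi_\theta(c),\psi_\theta(c'))$. This covariance is at most $1$ in absolute value, and it vanishes unless $c$ and $c'$ involve the same entry of $\theta$. Each marginal is at least $\mathsf u/2$. Hence the $\chi^2$-divergence of the joint law from the product, and so also the conditional mutual information, is at most $4\epsilon^4/\kappa^2$. By the chain rule, the relative entropy of the true law of $(\mathcal T,Z_1,\dots,Z_{z\Lambda})$ from the conditionally i.i.d. law is
\[\sum_{i'<i}I(Z_i;Z_{i'}\mid\mathcal T,Z_1,\dots,Z_{i'-1})\le\frac{2z^2\Lambda^2\epsilon^4}{\kappa^2}=O\Big(\frac{\log n}{\sqrt n}\Big).\]
By Pinsker's inequality, the replacement changes the success probability by $o(1)$.

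Next let $\rho=\epsilon^2\kappa^{-2}\sum_{a,b}\bar\theta_{ab}^2$. In case (A), $\Lambda\rho\le2c_0\log n$. In case (B), Pinsker's inequality and the independence of the entries of $\theta$ give
\[\tfrac12\sum_{a,b}\E\bar\theta_{ab}^2\le\sum_{a,b}I(\theta_{ab};\mathcal T)\le I(\theta;\mathcal T)\le n\Lambda\max_\theta\mathrm{KL}(p_\theta\|\mathsf u)\le n\Lambda\epsilon^2 .\]
Since $\kappa\ge k/3$, we obtain $\E[\Lambda\rho]\le72c_0^2\log n$. In either case, for small $c_0$, we have $\Lambda\rho\le\frac1{16}\ln n$ with probability at least $1-\gamma/2$.

Given $\mathcal T$ and the revealed information, we now face $z$ independent binary tests. In each, every seed row shows a triple $(x,x',y)$. Its density with respect to the uniform law is either $1+\phi$ or $1+\phi'$, where $\phi=\epsilon\psi_{\bar\theta}(x,y)$ and $\phi'=\epsilon\psi_{\bar\theta}(x',y)$. As $|\phi|,|\phi'|\le\frac12$, the Bhattacharyya coefficient of the two laws is
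\[1-\tfrac12\E\big(\sqrt{1+\phi}-\sqrt{1+\phi'}\big)^2\ge1-\tfrac14\E(\phi-\phi')^2=1-\frac\rho2\ge e^{-\rho},\]
with expectations under the uniform law. The coefficient is multiplicative over rows, and the Bayes error is at least a quarter of its square. Thus, when $\Lambda\rho\le\frac1{16}\ln n$, each test has Bayes error at least $\frac14e^{-2\Lambda\rho}\ge\frac14n^{-1/8}$. All $z$ bits are then guessed with probability at most $(1-\frac14n^{-1/8})^z=o(1)$. The overall success probability is at most $\gamma/2+o(1)$. Case (A) also proves the last claim of the theorem.
\end{proof}

\subsection{Low-Degree Tests Under Bursty Deletions}
\begin{proof}[Proof of Theorem~\ref{thm:burst}(c)]
Expanding the likelihood ratio gives
\[\frac{d\mathbb P}{d\mathbb Q}=\E_{r,\theta}\sum_{U\subseteq[\Lambda]\times[K]}\epsilon^{|U|}\Psi_{U,r,\theta},\qquad\Psi_{U,r,\theta}=\prod_{(t,j)\in U}\psi_\theta\big(G^{(1)}_{t,r_j},G^{(2)}_{t,j}\big).\]
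The function $\Psi_{U,r,\theta}$ involves $2|U|$ entries and has mean zero in each of them under $\mathbb Q$. So the orthogonal projection $\Pi$ of $d\mathbb P/d\mathbb Q-1$ onto functions of degree at most $D$ keeps exactly the terms with $1\le|U|\le D/2$. By the Cauchy--Schwarz inequality, it suffices to prove that $\E_{\mathbb Q}\Pi^2=o(1)$.

The functions $\Psi_{U,r,\theta}$ and $\Psi_{U',r',\theta'}$ are orthogonal unless they involve the same entries. Since $r$ and $r'$ are increasing, this forces $U=U'$ and $r_j=r'_j$ for all $(t,j)\in U$. The inner product is then $\vartheta^{|U|}$, where $\vartheta=\kappa^{-2}\ip\theta{\theta'}$. Take $(r',\theta')$ to be an independent copy of $(r,\theta)$ and let $N_{\cap}=|\{j\in[K]:r_j=r'_j\}|$. Then
\begin{equation}\label{eq:norm}
\E_{\mathbb Q}\Pi^2=\sum_{1\le u\le D/2}\epsilon^{2u}\,\E\binom{\Lambda N_\cap}u\,\E\vartheta^u .
\end{equation}
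As $\vartheta$ is an average of $\kappa^2$ independent signs, $0\le\E\vartheta^u\le(\sqrt u/\kappa)^u$.

For large $n$, removing the conditioning on $r_K,r_K'\le n$ costs at most a factor of $4$ in~\eqref{eq:norm}. Then $r_j-r'_j$ is a random walk. Ordering its return times and using the Markov property,
\[\E N_\cap^u\le u!\,\Sigma^u,\qquad\Sigma=\sum_{j=0}^K\Pr(r_j=r_j').\]
Let $\varphi$ be the characteristic function of a gap. For $0<|x|\le\pi$,
\[1-|\varphi(x)|^2=\E[1-\cos(x(g_1-g_2))]\ge\Pr(g_2=1)\sum_{1\le t\le\pi/|x|}\frac{2x^2t^2}{\pi^2}\Pr(g_1=t+1)=\Omega(|x|^\alpha).\]
Fourier inversion gives $\Pr(r_j=r_j')=\frac1{2\pi}\int_{-\pi}^\pi|\varphi(x)|^{2j}dx=O(j^{-1/\alpha})$ for $j\ge1$. Hence $\Sigma=O(n^{1-1/\alpha})$, and
\[\E_{\mathbb Q}\Pi^2\le4\sum_{u\ge1}\Big(\frac{\Lambda\epsilon^2\Sigma\sqrt D}{\kappa}\Big)^u=o(1).\qedhere\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}
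For polynomially bounded $k$ and $1/\epsilon$, we have determined up to a constant factor the minimax number of seeds from which i.i.d. column deletions can be recovered under an unknown distribution. The columns can pool their information about the noise before they are aligned, and they can do so in polynomial time. Heavy-tailed bursts leave this seed size sufficient for exhaustive search, but on large alphabets they defeat low-degree tests up to a polynomially larger one. The constants and the degree of the running time in our analysis are large, and we do not claim that Algorithm 1 is practical. It remains open to find the sharp constant in $\Lambda^*$ and to decide whether plain alternation between estimation and alignment, without a list of candidates, attains the same order.

\end{document}
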